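# How Much Smoothing Does Federated Adversarial Learning Need in Order to Generalize?

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing of the weights has been recommended as the best way to improve generalization in Federated Adversarial Learning (FAL). Its guarantee requires a smoothing radius that grows with the model dimension $d$. We prove that this requirement is necessary. Consider $M$ local steps of size $\eta$ on $N$ training points, with $d\gtrsim N$ and $N\log N\lesssim M\lesssim N^2$. For every radius up to order $\eta\sqrt{d/\log N}$, the worst-case generalization error remains $\Theta(\eta\sqrt M)$, as it is without smoothing. The lower bound holds for every noise distribution, every number of Monte Carlo samples, and both vanilla and slack aggregation. A radius of order $\eta\sqrt d$ removes this term, so the threshold is sharp up to $\sqrt{\log N}$. Consequently, optimally tuned randomized smoothing has excess robust risk $N^{-1/2}+\min\{M,d\}^{1/4}M^{-1/2}$ on convex problems, up to a factor $\log^{1/4}N$. The proof makes gradient descent on one convex function run an error-correcting encoder, while tolerating noise comparable to the step size in every coordinate.

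## 1 Introduction

FAL trains a shared model on adversarial examples that clients generate from their own data (Zizzo et al. 2020). *Vanilla FAL (VFAL)* averages the local models. *Slack FAL (SFAL)* favors clients with small loss (Zhu et al. 2023). In both, the maximization over attacks makes the loss non-smooth, which can destabilize training.

Ding et al. (2024) bound the generalization error of these algorithms under three treatments of non-smoothness. We study the two that apply to arbitrary models. *Surrogate Smoothness Approximation (SSA)* descends the adversarial loss itself, and its bound contains a term that does not decrease with the sample size. *Randomized Smoothness Approximation (RSA)* averages $Q$ gradients taken at random weights within distance $\gamma$. The corresponding term then decays as $Q^{-1/2}$, and Ding et al. rank RSA first.

Their RSA bound assumes $\gamma\gtrsim\eta\sqrt d\,M$ when the step size is constant. A large radius distorts the objective, so one would like to obtain the same benefit from a small radius and a large $Q$. We therefore ask: ***How small can the smoothing radius be, and what does RSA gain once its bias is counted?***

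We make three contributions.

(1) We construct a convex FAL problem in dimension $O(N)$ on which RSA overfits at the full non-smooth rate for all $\gamma\lesssim\eta\sqrt{d/\log N}$. Increasing $Q$ or changing the noise distribution does not help. (2) We determine the excess robust risk of optimally tuned RSA up to $\log^{1/4}N$. Relative to SSA, smoothing replaces $M$ by $\min\{M,d\}$ in the non-smooth term and achieves nothing more. (3) We show that the lower bound survives slack aggregation.

## 2 Related Work

For convex losses, the stability of stochastic gradient descent is $O(\eta M/N)$ in the smooth case (Hardt et al. 2016). It is $\Theta(\eta\sqrt M+\eta M/N)$ in the non-smooth case (Bassily et al. 2020). Xing et al. (2021) and Xiao et al. (2022) study this distinction for adversarial training, and the former propose noise injection. Duchi et al. (2012) analyze randomized smoothing for optimization, and Kornowski and Shamir (2021) prove dimension-dependent limits on it. Their limits concern smoothness and iteration counts, and do not imply overfitting.

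Amir et al. (2021) showed that unsmoothed gradient descent does overfit at rate $\eta\sqrt M$. Schliserman et al. (2024) and Livni (2024) reduced the dimension required. The closest result to ours is by Vansover-Hager et al. (2025), who obtain this rate for multi-pass SGD in linear dimension. It corresponds to one client and $\gamma=0$ below. These constructions rely on very small differences between affine pieces or on high-precision encodings of the sample. Schliserman et al. do smooth their loss, but at a tiny radius, to make it differentiable. To our knowledge, no earlier overfitting construction tolerates noise near the step size in each coordinate.

We use the code-based loss of Feldman (2016) in the form given by Burla and Livni (2026), together with their linear term that records the sample. Simulating computation by gradient methods goes back at least to Chatziafratis et al. (2019), who use a time-varying sequence of losses, and Welper (2020). Our new ingredient is a simulation by a single convex function, with constant margin and constant overhead per gate. We apply it to the encoder of Spielman (1996).

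## 3 Preliminaries

### 3.1 Federated Adversarial Learning

Each of $m$ clients holds a set $\mathcal S_i$ of $n$ independent points $z=(x,y)\sim P_i$. Let $N=mn$. The adversarial loss is

$$\ell_\rho(\theta,z)=\max_{\|\delta\|_p\le\rho}\ell(\theta,(x+\delta,y)),\qquad\theta\in\mathbb R^d .$$

We write $\nabla\ell_\rho$ for the $\theta$-gradient of $\ell$ at any maximizer. The risks $R$ and $R_{\mathcal S}$ average the clients' population and empirical adversarial risks uniformly.

Training starts at $\theta_0=0$ and runs $T\ge2$ rounds of $K$ local steps, so each client takes $M=KT$ steps. A local step is

$$\theta\leftarrow\theta-\frac\eta Q\sum_{q=1}^Q\nabla\ell_\rho(\theta+\gamma u_q,z),\tag{1}$$

where $z$ is uniform on $\mathcal S_i$ and the $u_q$ are independent and uniform on the Euclidean unit ball. We allow $Q=\infty$, meaning the exact expectation over $u$. The case $\gamma=0$ is SSA. After each round, the server aggregates the local models and broadcasts the result. The output is $\theta_T$.

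**Assumption 1.** The loss $\ell(\cdot,z)$ is $L$-Lipschitz and $\beta$-smooth, and $\|\nabla\ell(\theta,z)-\nabla\ell(\theta,z')\|\le L_z\|z-z'\|_p$.

This is the assumption of Ding et al. We measure the effect of the attack by $G=\min\{2L,\rho L_z\}>0$, which bounds $\|\nabla\ell_\rho-\nabla\ell\|$.

### 3.2 Stability and Generalization

The generalization error is $\varepsilon_{gen}=\mathbb E[R(\theta_T)-R_{\mathcal S}(\theta_T)]$. If replacing any one training point moves the output by at most $\epsilon$ in expectation, then $|\varepsilon_{gen}|\le L\epsilon$ (Hardt et al. 2016; Ding et al. 2024, Theorem 1).

Throughout, $C$ and $c$ denote large and small positive absolute constants. They may differ between theorems.

## 4 Vanilla FAL Algorithm

### 4.1 Large Smoothing Radius

We first record an upper bound against which to measure the lower bound. Its proof adapts Hardt et al. (2016) and Bassily et al. (2020).

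**Theorem 1.** *Under Assumption 1, let $\eta\beta M\le1$. For all $\gamma$ and $Q$, VFAL satisfies*

$$|\varepsilon_{gen}|\le21\,\eta L\left(G\sqrt M+\frac{LM}N\right).$$

*If $\gamma\ge\eta G\sqrt d$, then $\sqrt M$ can be replaced by $\sqrt{M/Q}$. If $\ell$ is convex in $\theta$, both statements hold for every $\eta>0$ with $G$ replaced by $L$.*

**Remark 1.** The condition $\eta\beta M\le1$ is the SSA condition of Ding et al., specialized to a constant step. The term $\eta L^2M/N$ is unavoidable. Indeed, for the loss $Ly\theta^{(1)}$, where $y$ is a uniform sign and $\theta^{(1)}$ is the first coordinate, $\varepsilon_{gen}=\eta L^2M/N$ for all $\gamma$ and $Q$.

### 4.2 Small Smoothing Radius

Our main result shows that the radius in Theorem 1 is nearly the smallest that works.

**Theorem 2.** *Let $d\ge CN$, $C(N+n\log N)\le M\le cN^2$ and $\eta>0$. Let the $u_q$ in (1) have any fixed distribution on the unit ball. There are a loss $\ell$, affine in $\theta$ and satisfying Assumption 1, and one distribution shared by all clients, with the following property. For every $Q\le\infty$ and every*

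$$0\le\gamma\le c\,\eta G\sqrt{d/\log N},$$

*VFAL satisfies*

$$\varepsilon_{gen}\ge cG^2\eta\sqrt M\qquad\text{and}\qquad\mathbb ER(\theta_T)-R(0)\ge cG^2\eta\sqrt M .$$

**Remark 2.** Suppose $G\asymp L$. Below the threshold, the worst-case error is $\Theta(L^2\eta\sqrt M)$ for every $Q$. Once $\gamma\ge\eta G\sqrt d$ and $Q\ge N^2/M$, it is $\Theta(L^2\eta M/N)$. For example, take convex losses with $L=1$, $m\ge\log N$, $M\asymp N$ and $\eta=M^{-1/2}$. Enlarging the radius by a factor $O(\sqrt{\log N})$ then reduces the worst-case error from a constant to $N^{-1/2}$.

**Remark 3.** The construction treats coordinates of $\theta$ as places that hold tokens, as in a Petri net. Each affine piece of the loss is a rule for moving tokens. The correct rule exceeds all others by a constant margin, and one gradient step executes it. The resulting program waits until the server has pooled the data, encodes the set of observed labels, and amplifies the codeword to length $\Theta(\eta G\sqrt M)$. The loss at this codeword is high exactly on the unseen labels.

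The training losses are affine on a cube of side $\Theta(\eta G)$ around each iterate of this program. The factor $\sqrt{\log N}$ is needed only to keep the noise inside these cubes.

### 4.3 Optimal Choice of Parameters

We now include the bias of smoothing. Consider all problems with $\ell$ convex in $\theta$ that satisfy Assumption 1 with $L=1$ and $\rho L_z=8$. For noise uniform on the ball, let $\mathcal E(\eta,\gamma,Q)$ be the supremum over these problems of

$$\mathbb ER(\theta_T)-\min_{\|\theta\|\le1}R(\theta).$$

**Theorem 3.** *Let $d\ge CN$, $M\ge C(N+n\log N)$ and $K\log T\le\sqrt{\min\{M,d\}}$. Then SSA satisfies $\inf_\eta\mathcal E(\eta,0,1)\asymp N^{-1/2}+M^{-1/4}$, and RSA satisfies*

$$\frac1{\sqrt N}+\frac{\min\{M,d/\log N\}^{1/4}}{\sqrt M}\ \lesssim\ \inf_{\eta,\gamma,Q}\mathcal E\ \lesssim\ \frac1{\sqrt N}+\frac{\min\{M,d\}^{1/4}}{\sqrt M}.$$

*The lower bounds do not need the condition on $K$.*

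**Remark 4.** To reach the statistical rate $N^{-1/2}$ in this range, SSA needs $M\asymp N^2$ steps. RSA needs $N\min\{N,\sqrt d\}$ steps, up to $\sqrt{\log N}$. The preference of Ding et al. for RSA is therefore justified when $d\ll M\ll N^2$. When $d\ge M\log N$, no tuning of RSA improves on SSA by more than a constant factor in the worst case.

## 5 Slack FAL Algorithm

Fix $\alpha\in[0,1)$ and $\hat m\le m/2$. SFAL assigns weights proportional to $1+\alpha$ to the $\hat m$ clients with smallest loss, and proportional to $1-\alpha$ to the others. Following Ding et al., let $r_\alpha=1+\frac{\alpha}{1-\alpha}\frac{2\hat m}m$.

**Theorem 4.** *If also $M\ge Cr_\alpha N$, then Theorem 2 holds for SFAL, with constants independent of $\alpha$ and $\hat m$.*

**Remark 5.** The proof uses only that every weight is at least $1/(r_\alpha m)$. It therefore covers any data-dependent aggregation rule with this property.

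| Method | Worst-case $\varepsilon_{gen}$ | Excess risk of the method after tuning |
|---|---|---|
| SSA | $\Theta(\eta\sqrt M)$ | $\Theta(N^{-1/2}+M^{-1/4})$ |
| RSA | $\Theta(\eta\sqrt M)$ if $\gamma\lesssim\eta\sqrt{d/\log N}$; $\Theta(\eta M/N)$ if $\gamma\gtrsim\eta\sqrt d$ and $Q\ge N^2/M$ | $\tilde\Theta(N^{-1/2}+\min\{M,d\}^{1/4}M^{-1/2})$ |

*Table 1: Rates for VFAL with $G\asymp L=1$, in the ranges of Theorems 1–3. The $\eta\sqrt M$ lower bounds also hold for SFAL.*

## 6 Conclusion

The factor $\sqrt d$ in the step-size condition for RSA is necessary for generalization, up to $\sqrt{\log N}$. Together with the bias of smoothing, it determines how much RSA can gain over SSA. We have not closed the logarithmic gap, or the factor $G/L$ between Theorems 1 and 2 for weak attacks. Decaying steps and horizons $M\ll N$ also remain open.

## Appendix A. Useful Lemmas

**Lemma 1.** *For each of finitely many labels $y$, let $h(\cdot,y)$ be a maximum of at most $2^\nu$ affine functions with slopes of norm at most $B$. There is a loss $\ell$ with inputs in $\mathbb R^\nu$, affine in $\theta$, such that $\ell_\rho(\theta,(0,y))=h(\theta,y)$. It satisfies Assumption 1 with $(L,\beta,L_z)=(B,0,8B/\rho)$, and $\nabla\ell_\rho$ is always a subgradient of $h$.*

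*Proof.* List the pieces as $h_1,\dots,h_{2^\nu}$, with repetitions if necessary. By volume, the $\ell_p$ ball of radius $\rho$ contains points $x_1,\dots,x_{2^\nu}$ at mutual distance at least $\rho/2$. Put $\omega_j(x)=(1-4\|x-x_j\|_p/\rho)_+$ and

$$\ell(\theta,(x,y))=h_1(\theta,y)+\sum_j\omega_j(x)\big(h_j(\theta,y)-h_1(\theta,y)\big).$$

At most one $\omega_j(x)$ is nonzero. Thus $\ell$ is a convex combination of pieces, and it equals $h_j$ at $x_j$. Hence $\ell_\rho=h$, and every maximizer gives a supporting affine function of $h$.

The gradient is $(4/\rho)(2B)$-Lipschitz in $x$. Encoding the labels as distinct integer multiples of $\rho$ gives the same bound in $z$. ∎

We use three published facts.

**Lemma 2** (Duchi et al. 2012, Appendix E). *If $g$ is $G$-Lipschitz and $u$ is uniform on the unit ball, then $\mathbb Eg(\cdot+\gamma u)$ is $(G\sqrt d/\gamma)$-smooth.*

The proof bounds the total variation distance between two shifted balls, so it does not need $g$ to be convex.

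**Lemma 3** (Ball 1997, Lemma 2.2). *If $e$ is uniform on the unit sphere of $\mathbb R^d$ and $\|u\|\le1$ is fixed, then $\Pr(|\langle e,u\rangle|>t)\le2e^{-dt^2/2}$.*

**Lemma 4** (Spielman 1996). *There are absolute constants $C_0$ and $\kappa\in(0,\frac12]$ such that, for every $N$, some map $\mathrm{Enc}:\{0,1\}^{2N}\to\{0,1\}^k$ has the following properties. Distinct messages have encodings at Hamming distance at least $\kappa k$. The map is computed by a Boolean circuit of fan-in at most two with at most $C_0N$ nodes, including inputs and outputs.*

## Appendix B. Generalization Analyses of VFAL

### B.1 Proof of Theorem 1

Run the algorithm on two neighboring datasets with the same sample indices and noise. Let $\Delta=\theta-\theta'$ be the difference on one client, and $\Delta_+$ the difference after one step.

Suppose the step uses the same point $z$ in both runs. Put $D_q=\nabla\ell_\rho(\theta+\gamma u_q,z)-\nabla\ell_\rho(\theta'+\gamma u_q,z)$. The function $\ell_\rho+\frac\beta2\|\cdot\|^2$ is a maximum of convex functions, and $\|\nabla\ell_\rho-\nabla\ell\|\le G$. Therefore

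$$\langle D_q,\Delta\rangle\ge-\beta\|\Delta\|^2,\qquad\|D_q\|^2\le2\beta^2\|\Delta\|^2+8G^2.\tag{2}$$

The average over $q$ obeys the same bounds. Expanding the square gives

$$\mathbb E\|\Delta_+\|^2\le e^{4\eta\beta}\|\Delta\|^2+V\tag{3}$$

with $V=8\eta^2G^2$.

Now let $\gamma\ge\eta G\sqrt d$, and write $\ell_\gamma=\mathbb E\ell_\rho(\cdot+\gamma u,z)$. Apply Lemma 2 to the $G$-Lipschitz function $\ell_\rho-\ell$. Together with the convexity above, it shows that the Hessian of $\ell_\gamma$ has eigenvalues in $[-\beta,\beta+1/\eta]$ almost everywhere. Hence $\|\mathbb E\Delta_+\|\le(1+\eta\beta)\|\Delta\|$. By (2), the variance of $\Delta_+$ is at most $\eta^2(2\beta^2\|\Delta\|^2+8G^2)/Q$. So (3) holds with $V=8\eta^2G^2/Q$.

At step $\tau\in\{0,\dots,M\}$, define the convex, $1$-Lipschitz function

$$\Psi_\tau(\Delta)=\big(e^{-4\eta\beta\tau}\|\Delta\|^2+V(M-\tau)\big)^{1/2}.$$

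By (3) and Jensen's inequality, a step on a common point does not increase its expectation. A step on the replaced point increases it by at most $2\eta L$. Such a step occurs on one client, with probability $1/n$. By convexity, aggregation does not increase the average of $\Psi_\tau$ over clients. Thus

$$e^{-2}\,\mathbb E\|\theta_T-\theta_T'\|\le\sqrt{VM}+2\eta LM/N .$$

Multiply by $e^2L$ and use $e^2\sqrt8<21$. If $\ell$ is convex, then (2) and the Hessian bound hold with $(\beta,G)$ replaced by $(0,L)$, and the same proof applies. ∎

### B.2 Proof of Theorem 2

We prove the theorem for any aggregation weights that sum to one and are at least $1/(rm)$, assuming $M\ge C(rN+n\log N)$. The weights may depend on the entire history. VFAL is the case $r=1$. The hypotheses imply $N\ge C/c$, so $N$ is large.

Steps 1 and 2 use unit step size. Step 3 rescales.

**Step 1: the program.** Labels are uniform on $[2N]$. Let $s\in\{0,1\}^{2N}$ indicate which labels occur in the pooled training set.

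Order the nodes of the circuit in Lemma 4 topologically as $1,\dots,g$, with the $2N$ inputs first. Let $o_1,\dots,o_k$ be its output nodes. The unit vectors $\chi(s)=(2\,\mathrm{Enc}(s)-\mathbf1)/\sqrt k$ satisfy

$$\langle\chi(s),\chi(s')\rangle\le1-2\kappa\qquad(s\ne s').\tag{4}$$

Set

$$J=\Big\lceil\frac M{2N}\Big\rceil,\quad M_0=NJ+2g-2N,\quad\Lambda=\Big\lfloor\frac{M-M_0}{2k}\Big\rfloor,\quad\epsilon=\frac1{2\sqrt{\Lambda+1}}.$$

Since $k\le g\le C_0N$, taking $C$ large gives $\Lambda\ge M/(8k)\ge1$, and hence

$$\epsilon\Lambda\sqrt k\ge\sqrt M/8,\qquad\kappa\epsilon\Lambda\ge1.\tag{5}$$

The state is $\vartheta=(\pi,w,v)$, with counters $w\in\mathbb R^{2N}$ and outputs $v\in\mathbb R^k$. The vector $\pi$ has one coordinate for each of the following *places*:

- timer places $\mathsf A_1,\dots,\mathsf A_N$ and $\mathsf B_1,\dots,\mathsf B_J$;
- control places $\mathsf X_j,\mathsf X_j'$ for $j\in[g+k]$;
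- wire places $\mathsf W_{j,b},\mathsf W'_{j,b}$ for $j\in[g]$ and $b\in\{0,1\}$.

Since $J\le N$, the total dimension is $d_0=O(N)\le d$. The initial state $\vartheta_0$ equals $1$ at $\mathsf A_1$ and $\mathsf B_1$, and $0$ elsewhere.

A *rule* $\sigma=(I\to O)$ consists of disjoint sets of places $I,O$ and an affine *bias* $\lambda_\sigma(w,v)$. The bias is zero unless stated, and juxtaposition denotes union. The rules are as follows.

1. **Timer.** Include $\mathsf A_j\to\mathsf A_{j+1}$ for $j<N$, $\ \mathsf A_N\mathsf B_j\to\mathsf A_1\mathsf B_{j+1}$ for $j<J$, and $\mathsf A_N\mathsf B_J\to\mathsf X_1$.

2. **Input $j\le2N$.** Include $\mathsf X_j\to\mathsf X_{j+1}\mathsf W_{j,1}$. Also include $\mathsf X_j\to\mathsf X_{j+1}\mathsf W_{j,0}$, with bias $\frac12-w_j$.

3. **Gate $2N<j\le g$.** Let the gate have predecessor set $\Gamma_j$ and compute $\phi_j$. For each $b\in\{0,1\}^{\Gamma_j}$, put $\mathsf W_b=\{\mathsf W_{j',b_{j'}}:j'\in\Gamma_j\}$, and define $\mathsf W_b'$ likewise. Include
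$$\mathsf X_j\mathsf W_b\to\mathsf X_j'\mathsf W_b',\qquad\mathsf X_j'\mathsf W_b'\to\mathsf X_{j+1}\mathsf W_b\mathsf W_{j,\phi_j(b)}.$$

4. **Output $l\in[k]$.** With $j=g+l$, include for each $b\in\{0,1\}$
$$\mathsf X_j\mathsf W_{o_l,b}\to\mathsf X_j'\mathsf W'_{o_l,b},\qquad\mathsf X_j'\mathsf W'_{o_l,b}\to\mathsf X_{j+1}\mathsf W_{o_l,b}.$$
The first of these has bias $-\epsilon(2b-1)v_l$. We set $\mathsf X_{g+k+1}=\mathsf X_{g+1}$, so the output stage repeats.

When $\pi$ is a $0/1$ vector, call a rule *enabled* if $\pi=1$ on $I$ and $\pi=0$ on $O$. *Firing* it sets $I$ to $0$ and $O$ to $1$. The *intended execution* writes $\mathsf W_{j,s_j}$ at input $j$, and otherwise fires the unique enabled rule.

This execution is well defined. During the timer stage, exactly one $\mathsf A$ and one $\mathsf B$ are occupied, and nothing else is. Afterwards the timer is empty and exactly one control place is occupied. Each evaluated node then occupies exactly one of its four wire places. That place records the node's value, and is primed only between the two rules that read it. Wire places of unevaluated nodes are empty.

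The timer takes $NJ\ge M/2$ steps. The circuit is fully evaluated after $M_0$ steps. Each later lap through the outputs takes $2k$ steps, so exactly $\Lambda$ laps are complete at step $M$.

**Step 2: the loss.** Define

$$F_\sigma(\vartheta)=\sum_{e\in I}(\pi_e-1)-\sum_{e\in O}\pi_e+\lambda_\sigma(w,v),$$

$$H(v,y)=\max\Big\{0,\ \max_{s':\,s'_y=0}\langle\chi(s'),v\rangle-(1-\kappa)\epsilon\Lambda\sqrt k\Big\},$$

$$f(\vartheta,y)=\max_\sigma F_\sigma(\vartheta)-w_y+H(v,y).$$

Each $\nabla F_\sigma$ has $\ell_1$ norm at most $7$ and Euclidean norm at most $\sqrt7$. Thus $f(\cdot,y)$ is a maximum of $2^{O(N)}$ affine functions with slopes of norm less than $5$. Also $f(\vartheta_0,y)=0$.

Subtracting $\nabla F_\sigma$ fires an enabled rule $\sigma$. A biased input rule additionally adds $1$ to $w_j$. A biased output rule additionally adds $\epsilon(2b-1)$ to $v_l$.

Let $E_1$ be the event that every training point is drawn at least $rm$ times in the first $\lfloor T/2\rfloor$ rounds. Each count is binomial with mean at least $M/(3n)\ge2rm$. Chernoff's bound gives

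$$\Pr(E_1^c)\le Ne^{-M/(24n)}\le N^{-3}.$$

Define the *reference run* to use the same drawn samples and aggregation weights as the actual run, but no noise.

**Lemma 5.** *On $E_1$, every client in the reference run follows the intended execution for $M$ steps. Moreover, for every label $y$ in the training set, $f(\cdot,y)$ is affine on a neighborhood of the closed $\ell_\infty$ ball of radius $1/60$ around each local iterate.*

*Proof.* We use induction on the step. Suppose every earlier step subtracted $\nabla F_\sigma$ for the intended rule $\sigma$, and added $1$ to the counter of the drawn label. Then $(\pi,v)$ is the same on all clients and is unchanged by aggregation.

*Counters.* Local steps only increase counters. So $w\ge0$, the server's counters never decrease, and each local counter is at least its last broadcast value.

If $s_j=1$, then $E_1$ and the lower bound on the weights give $w_j\ge1$ on all clients after round $\lfloor T/2\rfloor$. This round ends by step $M/2$, before any input rule fires. If $s_j=0$, then $w_j=0$ until input $j$ is processed.

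*Outputs.* After $j\le\Lambda$ complete laps,

$$v=\epsilon j\sqrt k\,\chi(s)+v',\qquad\|v'\|_\infty\le\epsilon,\qquad\langle v',\chi(s)\rangle\ge0.\tag{6}$$

Every output bias therefore has absolute value at most $\epsilon^2(\Lambda+1)=\frac14$.

*Margin.* An enabled rule has $F_\sigma=\lambda_\sigma$. Every other rule has $F_\sigma\le\lambda_\sigma-1\le-\frac12$. Outside the input stage, the unique enabled rule has value at least $-\frac14$. At input $j$, the two enabled rules have values $0$ and $\frac12-w_j$. The second value equals $\frac12$ if $s_j=0$, and is at most $-\frac12$ if $s_j=1$.

In all cases, the intended rule exceeds every other rule by at least $\frac14$. Moving by $1/60$ in $\ell_\infty$ changes a difference of two pieces by at most $14/60<\frac14$. So the intended rule is the strict maximizer throughout the ball.

*The term $H$.* Let $s_y=1$. Every $s'$ with $s'_y=0$ differs from $s$. For $\|\xi\|_\infty\le1/60$, (4)–(6) give

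$$\langle\chi(s'),v+\xi\rangle\le\Big((1-2\kappa)\epsilon\Lambda+\epsilon+\tfrac1{60}\Big)\sqrt k<(1-\kappa)\epsilon\Lambda\sqrt k .$$

Thus $H(\cdot,y)$ vanishes near the ball, and $f(\cdot,y)=F_\sigma-w_y$ there. This proves affineness and shows that the next step has the claimed form. ∎

**Step 3: rescaling and noise.** Put $a=G/40$ and $\gamma_0=c\eta G\sqrt{d/\log N}$. Choose a uniformly random $d_0\times d$ matrix $U$ with orthonormal rows. By Lemma 3 and averaging over $U$, some fixed $U$ satisfies

$$\Pr_u\Big(\frac{\gamma_0}{\eta a}\|Uu\|_\infty>\frac1{120}\Big)\le2d_0\exp\Big(-\frac{\log N}{2(4800c)^2}\Big)\le N^{-7},\tag{7}$$

provided $c$ is small. The same bound then holds for every $\gamma\le\gamma_0$.

Apply Lemma 1 to

$$h(\theta,y)=\eta a^2f\big(\vartheta_0+U\theta/(\eta a),\,y\big).$$

Its slopes have norm at most $5a=G/8$, so the resulting loss satisfies Assumption 1. In the variable $\vartheta=\vartheta_0+U\theta/(\eta a)$, update (1) has unit step size and perturbations $\gamma Uu_q/(\eta a)$.

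Let $\zeta_{i,\tau}$ be the fraction of the perturbations at step $\tau$ of client $i$ whose $\ell_\infty$ norm exceeds $1/120$. For $Q=\infty$, use the probability of this event. Let $E_2$ be the event $\sum_{i,\tau}\zeta_{i,\tau}\le1/1200$. Since $mM\le N^3$, (7) and Markov's inequality give

$$\Pr(E_2^c)\le1200N^{-4}\le N^{-3}.$$

We claim that on $E_1\cap E_2$, each actual iterate at step $\tau$ is within Euclidean distance

$$10\sum_i\sum_{\tau'<\tau}\zeta_{i,\tau'}\le\frac1{120}$$

of its reference iterate. Suppose this holds at step $\tau$. All but a fraction $\zeta_{i,\tau}$ of client $i$'s queries then lie in the ball of Lemma 5, and return exactly the reference gradient. Each remaining query differs from that gradient by at most $10$. The distance therefore grows by at most $10\zeta_{i,\tau}$. Aggregation with the same weights cannot increase the largest distance. This proves the claim.

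**Step 4: the gap.** Work on $E_1\cap E_2$, and consider the final reference state.

On training labels, $H=0$. On every unseen label, taking $s'=s$ and using (5) and (6) gives

$$H\ge\kappa\epsilon\Lambda\sqrt k\ge\kappa\sqrt M/8 .$$

At least half of the labels are unseen. Moreover, $w\ge0$, $\sum_yw_y\le M+2N$ and $\max_\sigma F_\sigma\ge-\frac14$. The term $\max_\sigma F_\sigma$ does not depend on the label, so it cancels in the generalization gap.

Passing to the actual output changes each loss by at most $5/120$. Hence both the population risk of $f$ and its generalization gap at the actual output are at least

$$\frac{\kappa\sqrt M}{16}-\frac M{2N}-2\ \ge\ \frac{\kappa\sqrt M}{32}.$$

Here we used $M\le cN^2$ and that $M$ is large.

Outside $E_1\cap E_2$, the output is still within distance $5M$ of $\vartheta_0$, so both quantities are at least $-50M$. This event has probability at most $2N^{-3}$, and thus contributes at least $-1$. Both expectations are therefore at least $\kappa\sqrt M/64$. Multiplying by $\eta a^2$ and using $R(0)=0$ proves the theorem. ∎

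### B.3 Proof of Theorem 3

**Upper bounds.** Condition on the data. Let $\Phi_i$ be client $i$'s empirical risk for $\ell_\gamma$, and let $\Phi=\frac1m\sum_i\Phi_i$. These functions are convex and $1$-Lipschitz, and $R_{\mathcal S}\le\Phi\le R_{\mathcal S}+\gamma$.

Let $\bar\theta$ be determined by the start of round $t$. After $j$ local steps, a client is within distance $j\eta$ of $\theta_t$. Its next step therefore increases its expected squared distance to $\bar\theta$ by at most

$$-2\eta\,\mathbb E[\Phi_i(\theta_t)-\Phi_i(\bar\theta)]+(2j+1)\eta^2 .$$

Summing over $j<K$ and averaging over clients gives

$$\mathbb E[\Phi(\theta_t)-\Phi(\bar\theta)]\le\frac{\mathbb E\|\theta_t-\bar\theta\|^2-\mathbb E\|\theta_{t+1}-\bar\theta\|^2}{2\eta K}+\frac{\eta K}2.\tag{8}$$

We pass to the last iterate as in Shamir and Zhang (2013), adding one round for the analysis. Let $A_j$ be the average of $\mathbb E\Phi(\theta_t)$ over $T-j\le t\le T$. Summing (8) with $\bar\theta=\theta_{T-j}$ gives $A_j\le\mathbb E\Phi(\theta_{T-j})+\eta K/2$. Since $jA_{j-1}=(j+1)A_j-\mathbb E\Phi(\theta_{T-j})$, we obtain

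$$A_{j-1}\le A_j+\frac{\eta K}{2j}.$$

Let $\theta^*$ minimize $R$ on the unit ball. Summing (8) with $\bar\theta=\theta^*$ gives $A_T\le\Phi(\theta^*)+1/(2\eta M)+\eta K/2$. Taking expectations over the data,

$$\mathbb ER(\theta_T)-R(\theta^*)\le\frac1{2\eta M}+2\eta K\log T+\gamma+\varepsilon_{gen}.$$

Apply the convex case of Theorem 1, either with $\gamma=0$, or with $\gamma=\eta\sqrt d$ and $Q=\lceil M/d\rceil$. Let $M_*=M$ in the first case and $M_*=d$ in the second. The right side is then

$$O\Big(\frac1{\eta M}+\eta\sqrt{M_*}+\frac{\eta M}N\Big).$$

Optimizing $\eta$ gives $O(N^{-1/2}+M_*^{1/4}M^{-1/2})$.

**Lower bounds.** Fix $(\eta,\gamma,Q)$. Lemma 1 realizes each of the following three losses within the class.

*(a) Optimization error.* Take $h=-\mu\theta^{(1)}$ with $\mu=\min\{1,1/(2\eta M)\}$. Then $\theta_T^{(1)}=\mu\eta M\le\frac12$, so $\mathcal E\ge\mu/2$.

*(b) Statistical error.* Take $h=|\theta^{(1)}-y|$, where $y\in\{-1,1\}$ has mean $\pm1/(4\sqrt N)$. The two laws of the dataset have Kullback–Leibler divergence at most $\frac14$, and hence total variation distance at most $\frac12$. Under one of them, $\theta_T^{(1)}$ fails to have the sign of $\mathbb Ey$ with probability at least $\frac14$. This failure costs at least $1/(4\sqrt N)$. Thus $\mathcal E\ge1/(16\sqrt N)$.

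*(c) Smoothing bias.* Suppose $\gamma\ge32\eta$ and $M\le N^2$. Write $\theta=(\theta^{(1)},\theta^\perp)$. Let $\psi$ be the maximum of the linear forms given by a finite $\frac12$-net of the unit sphere in $\mathbb R^{d-1}$, so that $\psi\ge\frac12\|\cdot\|$. Take

$$h(\theta)=\tfrac12\max\{\psi(\theta^\perp)-\theta^{(1)},\ \theta^{(1)}\}.$$

Then $h(0)=0$ and $h(\theta)\ge\theta^{(1)}/2$.

Suppose $\theta^{(1)}\le\gamma/32$. If $|u^{(1)}|\le1/32$ and $\|u+(0,\theta^\perp/\gamma)\|>\frac12$, then

$$\psi(\theta^\perp+\gamma u^\perp)>\gamma/8\ge2(\theta^{(1)}+\gamma u^{(1)}).$$

In that case the first branch is strictly larger at the query point. By Lemma 3 and a volume comparison, one of the two conditions on $u$ fails with probability at most $2e^{-d/2048}+2^{-d}\le1/(4M)$. So the step increases $\theta^{(1)}$ by $\eta/2-\zeta$, where $\zeta\ge0$ and $\mathbb E\zeta\le\eta/(4M)$.

If instead $\theta^{(1)}>\gamma/32$, then after the step $\theta^{(1)}\ge\gamma/32-\eta/2\ge\gamma/64$.

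Put $\mu_\tau=\min\{\tau\eta/2,\gamma/64\}$. In either case, the expectation of $(\mu_\tau-\theta^{(1)})_+$ increases by at most $\eta/(4M)$ per step. By convexity, aggregation does not increase its average over clients. Hence $\mathbb E\theta_T^{(1)}\ge\mu_M-\eta/4\ge\mu_M/2$, which gives

$$\mathcal E\ge\tfrac14\min\{\eta M/2,\ \gamma/64\}.$$

*Combining the bounds.* Let $c$ be the constant of Theorem 2. If $M>cN^2$, then $M^{-1/4}=O(N^{-1/2})$, and (b) suffices.

Otherwise, put $M_*=\min\{M,d/\log N\}$. If $\gamma\le c\eta\sqrt{d/\log N}$, then Theorem 2 gives $\mathcal E\gtrsim\eta\sqrt M$. If $\gamma$ is larger, then $\gamma\ge32\eta$ because $d\ge CN$, and (c) gives $\mathcal E\gtrsim\eta\sqrt{M_*}$. Together with (a),

$$\mathcal E\gtrsim\eta\sqrt{M_*}+\min\Big\{1,\frac1{\eta M}\Big\}\gtrsim\frac{M_*^{1/4}}{\sqrt M}.$$

For SSA, only the first case occurs, so $M_*$ can be replaced by $M$. Adding (b) completes the proof. ∎

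## Appendix C. Generalization Analysis of SFAL

**Proof of Theorem 4.** The unnormalized weights sum to

$$(1+\alpha)\hat m+(1-\alpha)(m-\hat m)=(1-\alpha)r_\alpha m .$$

Every normalized weight is therefore at least $1/(r_\alpha m)$, whatever the ranking. Apply Appendix B.2 with $r=r_\alpha$. The events $E_1$ and $E_2$ depend only on the sample indices and the noise. On their intersection, the argument holds for every admissible sequence of weights, including the one that SFAL selects. ∎
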